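# Correlation Clustering in Optimal Sublinear Time via Degree Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time needed to approximate minimum-disagreement correlation clustering from the adjacency list of the $(+)$-edges of an $n$-vertex labeled complete graph. For every constant $\varepsilon>0$ and failure probability $\delta\in[2^{-n},1/3]$, we prove:

- A $(4/3+\varepsilon)$-approximation can be found in $O(n\log(1/\delta))$ time. This is $O(n)$ time for constant success probability and $O(n\log n)$ time for high probability. The best previous sublinear-time guarantee was $1.3865+\varepsilon$ in $n\cdot\mathrm{polylog}(n)$ time.
- Every constant-factor approximation needs $\Omega(n\log(1/\delta))$ queries, even if it can also read the adjacency matrix.

Our main tool is an $O(n)$-time **reduction to graphs of constant degree** that loses only $\varepsilon$ in the ratio. It also shows that the query complexity is $\Theta(n\log(1/\delta))$ for every constant ratio above one.

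## 1 Introduction

An instance of correlation clustering [BBC04] is a complete graph with a label $(+)$ or $(-)$ on every pair. A partition of the vertices pays one unit for each $(+)$-pair it separates and each $(-)$-pair it keeps together, and the task is to find a cheap partition. The input has size $\Theta(n^2)$, but the answer takes only $n$ words. This makes the problem a natural target for sublinear algorithms.

Assadi and Wang [AW22] gave the first sublinear-time algorithm with a purely multiplicative guarantee. Given the adjacency list of the $(+)$-edges, it finds an $O(1)$-approximation with high probability, using $O(n\log^2 n)$ time and $O(n\log n)$ queries. The ratio achievable in $\widetilde O(n)$ time then fell to $1.847+\varepsilon$ [CLP+24], to $1.485+\varepsilon$ [CCL+25] (see [GS26] for this corrected value), and to $1.3865+\varepsilon$ [GS26]. The last two results are stated in a model that also has pair queries.

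In polynomial time, Azizeddin and Kipouridis [AK26] recently rounded the cluster LP within its integrality gap of $4/3$. With a semidefinite program they reached $4/3-10^{-63}$.

All the sublinear bounds above exceed the output size by logarithmic factors. We therefore ask:

> *What is the exact sublinear-time complexity of correlation clustering, and how good a clustering can be found in that time?*

### 1.1 Our Contributions

Our first result improves the ratio and the running time together, in the original model of [AW22].

**Theorem 1.** *For every constant $\varepsilon>0$ and every $\delta\in[2^{-n},1/3]$, a $(4/3+\varepsilon)$-approximate clustering can be found with probability at least $1-\delta$ in $O(n\log(1/\delta))$ time, using only degree and neighbor queries. An expected ratio of $4/3+\varepsilon$ is achievable in $O(n)$ expected time.*

Our second result shows that this time bound is optimal for the whole range of $\delta$.

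**Theorem 2.** *Let $c\ge1$, $n\ge4$ and $0<\delta\le1/3$. Suppose an algorithm with degree, neighbor and pair queries returns a $c$-approximation with probability at least $1-\delta$ on every $n$-vertex input. Then on some input its expected number of queries is*
$$\Omega\Big(n\cdot\min\Big\{\frac{\log(1/\delta)}{\log(2c)},\ \frac nc\Big\}\Big).$$

Thus one logarithm in the running time of [AW22] can be removed, and the other is forced by the requirement of high probability. If only queries are counted, the choice of constant ratio does not affect the complexity.

**Theorem 3.** *For $\varepsilon,\delta$ as in Theorem 1, $O(n\log(1/\delta))$ degree and neighbor queries suffice to find, with probability at least $1-\delta$:*

1. *a $(1+\varepsilon)$-approximation, in exponential time;*
2. *an $(\alpha+\varepsilon)$-approximation in polynomial time, whenever an expected ratio of $\alpha$ is achievable in expected polynomial time.*

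The constant $4/3$ in Theorem 1 rests on inequalities from the preprint [AK26], whose proof is partly computer-assisted. We state them in Proposition 5.1. The reduction and Theorems 2 and 3 do not use them. Our hidden constants grow faster with $1/\varepsilon$ than the $2^{\mathrm{poly}(1/\varepsilon)}$ of [CCL+25]. We do not address the streaming theorem of [AW22].

### 1.2 Our Techniques

Most of the work goes into the following statement, formalized in Theorem 5.

> **Degree reduction.** An $\alpha$-approximation for graphs of constant degree gives an $(\alpha+\varepsilon)$-approximation for all graphs, with only $O(n)$ additional expected time.

As in [AW22], we first separate almost-cliques from the remaining *free* vertices. With constantly many samples per vertex, some vertices are misclassified, and these errors must be charged to an optimum that may be zero. We arrange this with a version of Pivot [ACN08] that abandons unproductive scans. We then clean its clusters into *atoms*, following the preclustering of [CLLN23, CCL+24].

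Next we group vertices by degree, using shifting [HM85], and sample a graph of constant degree from each group. The difficulty is that a clustering of the sample may overfit. We extend it to the whole group by gradual best responses, in the spirit of algorithms for dense problems [GGR98, MS08] and their use in [CLP+24]. The extension reads only a small part of the sample's clustering. A sample-compression argument [LW86] then bounds the overfitting without a logarithmic loss.

At constant degree we solve and round the cluster LP by local search. We repeatedly remove a cluster that pays for itself, as suggested in [GS26, Remark 3.1]. The analysis of [AK26] supplies such a cluster at an exact local minimum of a potential, but in linear time we reach only a local minimum on a coarse grid. We show that this point becomes an exact local minimum once every vertex is given a twin.

### 1.3 Related Work

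The polynomial-time ratio was improved in a long sequence of papers, including [ACN08, CLLN23, CCL+24, GS26, AK26]. The cluster LP was introduced in [CCL+24]. With adjacency-matrix access alone, subquadratic algorithms must incur an additive error [BGK13, AW22]. Query lower bounds under memory constraints are studied in [GHP26]; Theorem 2 places no restriction on memory.

## 2 Preliminaries

**Notation.** We identify the input with its graph $G=(V,E)$ of $(+)$-edges. We write $N(v)$ for the neighbors of $v$, and set $N[v]=N(v)\cup\{v\}$, $d(v)=|N[v]|$ and $\mathrm{vol}(X)=\sum_{v\in X}d(v)$. Let $\sigma(u,v)=1$ if $uv\in E$ and $\sigma(u,v)=-1$ otherwise, including when $u=v$. Put $\sigma(v,X)=\sum_{u\in X}\sigma(v,u)$.

We assume $\varepsilon\le1/2$. In time and query bounds, $O(\cdot)$ may depend on $\varepsilon$ and on constants derived from it. In error bounds it depends at most on the ratio $\alpha$. Proofs of statements marked ★ are in Appendix A.

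**Probabilistic tools.** Besides the usual tail bounds, we use two facts.

**Proposition 2.1** (Cycle lemma [DM47]). *A sequence with $a$ entries $+1$ and $b<a$ entries $-1$ has exactly $a-b$ cyclic shifts whose partial sums are all positive.*

**Proposition 2.2** (Dependent rounding [Sri01]). *If $\xi\in[0,1]^m$ has an integer sum, there is a random vector in $\{0,1\}^m$ with the same sum, with mean $\xi$, and with pairwise nonpositive covariances.*

### 2.1 Problem Definition

For a clustering $\mathcal C$, let $\mathcal C(v)$ be the cluster of $v$. Then
$$\mathrm{cost}(\mathcal C)=\tfrac12\sum_v|N[v]\triangle\mathcal C(v)|,$$
and $\mathrm{opt}$ is the minimum cost.

To *detach* a vertex is to make it a singleton. Call $v$ *weak* if $|N[v]\cap\mathcal C(v)|\le|\mathcal C(v)|/2$. Detaching a weak vertex lowers the cost, and a vertex that is not weak has $|\mathcal C(v)|<2d(v)$. A cluster without weak vertices has diameter at most two, since any two closed neighborhoods meet inside it.

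### 2.2 The Sublinear-Time Model

A degree query returns $|N(v)|$, and a neighbor query returns the $i$-th neighbor of $v$. Pair queries, which ask whether $uv\in E$, appear only in the lower bound. We use a word RAM in which a query, or drawing a uniform integer from a given range, takes constant time.

## 3 A Sparse-Dense Decomposition in Linear Time

A clustering *respects* a family of disjoint sets if each set $K$ lies in a single cluster $C$ with $|C\setminus K|\le0.3|K|$. Different sets then lie in different clusters.

**Theorem 4** (Decomposition). *In $O(n)$ time we can partition $V$ into a set $F$ of free vertices and atoms $K_1,\dots,K_r$ with the following properties. Let $Z$ be the set of vertices $v$ that lie in an atom $K$ with $|N[v]\triangle K|>|K|/40$.*

1. *Every vertex $v$ of an atom $K$ has $|K|/2\le d(v)\le2|K|$.*
2. *$\mathbb E\,\mathrm{vol}(F)=O(\log(1/\varepsilon))\cdot\mathrm{opt}$ and $\mathbb E\,\mathrm{vol}(Z)\le\varepsilon\cdot\mathrm{opt}$.*
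3. *Some clustering that respects the atoms costs at most $\mathrm{opt}+O(\mathrm{vol}(Z))$.*

The set $Z$ is used only in the analysis.

### 3.1 Pivot with Early Stopping

> **Algorithm 1.** Visit the vertices in uniformly random order. If the current vertex $v$ is unclustered:
> 1. Open the cluster $\{v\}$ and scan the list of $v$ cyclically from a uniformly random position.
> 2. A scanned vertex $u$ is a *hit* if it is unclustered and $d(u)\ge d(v)/2$, and a *miss* otherwise. Add each hit to the cluster.
> 3. After each entry, abandon the scan if there have been at least as many misses as hits. Otherwise continue until every entry has been read.

A scan with $h$ hits reads at most $2h+1$ entries. So the algorithm makes at most $2n$ neighbor queries and takes $O(n)$ time.

**Lemma 3.1.** *The output $\mathcal P$ of Algorithm 1 has expected cost $O(\mathrm{opt})$.*

*Proof.* Fix a cluster $C$ of an optimal clustering. Let $s=|C|$, $c(u)=|N[u]\triangle C|$ and $X=\sum_{u\in C}c(u)$. It suffices to show that $\sum_{u\in C}|N[u]\triangle\mathcal P(u)|$ has expectation $O(X)$. The degree condition gives $|\mathcal P(u)|\le2d(u)$, so
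$$|N[u]\triangle\mathcal P(u)|\le3d(u)\le3(s+c(u)).\tag{1}$$

Let $r$ be the first vertex of $C$ in the order. Let $B$ contain the vertices of $C$ that have a neighbor preceding $r$, and let $B'=\{u\in C:c(u)>s/4\}$. A fixed outside vertex precedes $r$ with probability $1/(s+1)$, independently of which vertex $r$ is. Hence
$$\mathbb E|B|\le X/s,\qquad |B'|\le4X/s,\qquad\Pr(r\in B\cup B')\le5X/s^2.$$
In particular, $Y=c(r)+|B|+|B'|$ has mean at most $6X/s$.

Condition on the order and on all scans before $r$, and suppose $r\notin B\cup B'$. All of $C\setminus B$ is still unclustered, so $r$ opens a cluster. Each $u\in C\setminus B'$ has $d(u)\ge3s/4\ge d(r)/2$. Thus at most $Y$ entries in the list of $r$ would be misses.

If this list is nonempty, its length is at least $d(r)/2\ge3s/8$. By Proposition 2.1 the scan is then abandoned with probability at most $16Y/(3s)$. If it is not abandoned, $|\mathcal P(r)\triangle C|\le Y$.

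Therefore $|\mathcal P(r)\triangle C|\le Y$ fails with probability at most $37X/s^2$. When it fails, (1) bounds our sum by $3s^2+3X$. When it holds, each vertex of $C\cap\mathcal P(r)$ contributes at most $c(u)+Y$. Applying (1) to the at most $Y$ other vertices gives a total of at most $3X+4sY$. The expectation is thus $O(X)$. ∎

### 3.2 Forming the Atoms

We need a linear-time version of the known fact that almost-cliques should not be split [CLLN23, CCL+24].

**Lemma 3.2** (★). *Consider disjoint sets $K$ such that $|N[v]\triangle K|\le|K|/10$ for all $v\in K$. Any clustering can be changed in $O(n)$ time into one that respects these sets and costs no more.*

*Proof of Theorem 4.* Let $\theta=1/200$ and let $t$ be a sufficiently large multiple of $\log(1/\varepsilon)$. Run Algorithm 1. A vertex $v$ in a cluster $P$ *passes* if $|d(v)-|P||\le\theta|P|$ and $t$ independent uniform samples from $N[v]$ all lie in $P$. If at least $(1-\theta)|P|$ vertices of $P$ pass, they form an atom. All other vertices are free. The running time and property 1 are immediate.

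*Property 2.* Let $c(v)=|N[v]\triangle\mathcal P(v)|$. If $P$ yields no atom, then more than $\theta|P|$ of its vertices fail, and its passing vertices have volume at most $2|P|^2$. Hence
$$\mathrm{vol}(F)\le\sum_{v\text{ fails}}\big(d(v)+2|\mathcal P(v)|/\theta\big).$$
If $v$ fails the degree test, then $c(v)>\theta|\mathcal P(v)|$ and its term is $O(c(v))$. Otherwise its term is $O(d(v))$, and it fails with probability at most $t\,c(v)/d(v)$. Lemma 3.1 now gives $\mathbb E\,\mathrm{vol}(F)=O(t)\cdot\mathrm{opt}$.

Suppose $v$ lies in an atom $K\subseteq P$ and $|N[v]\setminus P|\le\theta d(v)$. Then
$$|N[v]\triangle K|\le2|N[v]\setminus P|+|P|-d(v)+|P\setminus K|\le(4\theta+2\theta^2)|P|\le|K|/40.$$
So every vertex of $Z$ passed despite having $|N[v]\setminus P|>\theta d(v)$. Vertices with this property have total volume at most $2\,\mathrm{cost}(\mathcal P)/\theta$, and each passes with probability at most $e^{-\theta t}$. This gives the bound on $Z$.

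*Property 3.* Call an atom $K$ *sound* if $|K\cap Z|\le|K|/40$. For sound $K$, the set $K\setminus Z$ satisfies the hypothesis of Lemma 3.2. Apply that lemma to an optimal clustering and these sets.

Now detach all vertices of $Z$ and of unsound atoms. By property 1, their volume is $O(\mathrm{vol}(Z))$. Make each unsound atom a cluster, and add the detached vertices of each sound atom $K$ to the cluster of $K\setminus Z$. The result respects the atoms. Each moved vertex $v\in K$ adds at most $d(v)+1.3|K|=O(d(v))$ to the cost. ∎

## 4 Reduction to Constant Degree

**Theorem 5** (Degree reduction). *For constants $\alpha\ge1$ and $\varepsilon>0$ there is a constant $\Delta$ with the following property. Let $\mathcal A$ have expected ratio $\alpha$ on graphs of maximum degree at most $\Delta$. Then any graph can be clustered with expected ratio $\alpha+\varepsilon$ in $O(n)$ expected time, plus calls to $\mathcal A$ on such graphs with at most $n$ vertices in total.*

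The proof rests on the case in which all degrees are comparable. We write $\mathrm{cost}_U$ for the cost in $G[U]$.

**Lemma 4.1.** *Fix a decomposition from Theorem 4, a constant $\Lambda\ge2$, and a constant perfect square $k\ge20\Lambda$. Let $U$ be a union of atoms and free vertices. Suppose that $d(v)\le D$ for all $v\in U$, and that $D/\Lambda\le|K|\le D$ for all atoms $K\subseteq U$.*

*Using $O(|U|)$ expected time and one call to $\mathcal A$, on a graph with at most $|U|$ vertices and degree at most $3k$, we can find a clustering $\mathcal X$ of $U$ with*
$$\mathbb E\,\mathrm{cost}_U(\mathcal X)\le\alpha\,\mathrm{cost}_U(\mathcal C^*)+O\big(\mathrm{vol}(Z\cap U)+\eta D|F\cap U|\big).$$
*Here $\mathcal C^*$ is any clustering of $U$ that respects its atoms, and $\eta=k^{-1/4}\log k+\Lambda/k$.*

### 4.1 Splitting into Degree Bands

*Proof of Theorem 5, given Lemma 4.1.* Compute the decomposition. The *scale* of a free vertex $v$ is $d(v)$, and the scale of a vertex in an atom $K$ is $|K|$. For an integer $R\ge2$, the *level* of a vertex is $\lfloor\log_{2R}(\text{scale})\rfloor$. Draw $a$ uniformly from $\{0,\dots,R-1\}$. The band $U_j$ consists of the vertices with $\lfloor(\text{level}+a)/R\rfloor=j$.

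Put $\Lambda=2(2R)^R$ and $D_j=2(2R)^{(j+1)R-a}$. The scales in $U_j$ lie in $[D_j/\Lambda,D_j/2)$. So Lemma 4.1 applies to each band, and
$$\sum_jD_j|F\cap U_j|\le\Lambda\,\mathrm{vol}(F).$$
We return the union of the clusterings of the bands.

For the analysis, take the clustering from property 3 of Theorem 4 and modify it in three steps.

1. Detach weak free vertices until none remain. This does not raise the cost.
2. Simultaneously detach all free $v$ whose cluster has fewer than $d(v)/R$ vertices. This costs at most $\mathrm{vol}(F)/R$.
3. Split every cluster along the bands.

If a cluster has size $s$ after step 1, then its members that survive step 2 have scales in $[s/2,Rs]$. Their levels differ by at most one, so step 3 separates any two of them with probability at most $1/R$. It cuts only edges with a free endpoint, so its expected cost is at most $\mathrm{vol}(F)/R$.

The resulting clustering respects the atoms and cuts all edges between bands, as our output does. Using its restrictions in Lemma 4.1, our expected cost is at most
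$$\alpha\cdot\mathrm{opt}+O\big(\mathbb E\,\mathrm{vol}(Z)+(1/R+\eta\Lambda)\,\mathbb E\,\mathrm{vol}(F)\big).$$
Choose $R$ and then $k$ large enough in terms of $\varepsilon$. The error becomes $O(\varepsilon)\cdot\mathrm{opt}$. Rescale $\varepsilon$ and set $\Delta=3k$. ∎

The next two subsections prove Lemma 4.1. If $D\le k$, we simply run $\mathcal A$ on $G[U]$. So assume $D>k$, put $p=k/D$, and write $F$ for $F\cap U$.

Let $m\le D|F|$ be the number of edges of $G[U]$ with a free endpoint. Let $\mathrm{gain}(\mathcal C)$ be the sum of $\sigma(u,v)$ over pairs of distinct vertices that share a cluster and include a free vertex. Every clustering that keeps the atoms whole and apart satisfies
$$\mathrm{cost}_U(\mathcal C)=\kappa+m-\mathrm{gain}(\mathcal C),\tag{2}$$
where $\kappa\ge0$, the cost of pairs with no free vertex, does not depend on $\mathcal C$.

### 4.2 Sampling a Graph of Constant Degree

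> **Algorithm 2.**
> 1. From each atom $K$ draw $q_K=\lceil p|K|\rceil$ independent uniform *representatives*. Treat them as distinct nodes and join them into a clique, the *gadget* of $K$.
> 2. Put each free vertex in $S$ independently with probability $p$.
> 3. Let $H^\circ$ consist of $S$, the gadgets, and the edges inherited from $G$ that have an endpoint in $S$.
> 4. A node is *overloaded* if it lies in $S$ and has degree above $3k$, or if it represents $K$ and has more than $q_K/10$ neighbors in $S$. Delete all non-gadget edges at overloaded nodes to get $H$.
> 5. Run $\mathcal A$ on $H$, and apply Lemma 3.2 to the gadgets. Then detach nodes of $S$ that are weak in $H$ until none remain. Call the result $\mathcal Y$.

We have $20\le k/\Lambda\le q_K\le\min\{k,|K|\}$ and $q_K\le(1+\Lambda/k)p|K|$. So $H$ has the promised size and degree, and reading the sampled lists takes $O(k|U|)$ expected time.

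The detaching takes linear time. In a cluster with more than $6k+1$ nodes every node of $S$ is weak, and smaller clusters take constant time each. In particular, each cluster of $\mathcal Y$ has at most $7k$ nodes of $S$.

Define $m_H$ and $\mathrm{gain}_H$ as above, with $S$ as the free set, and likewise for $H^\circ$.

**Claim 4.2.** $p^{-2}\,\mathbb E\,\mathrm{gain}_H(\mathcal Y)\ge\alpha\,\mathrm{gain}(\mathcal C^*)-(\alpha-1)m-O(\mathrm{vol}(Z\cap U)+\eta D|F|)$.

*Proof.* Let $\mathcal C'$ be the clustering of $H$ induced by $\mathcal C^*$. Identity (2) holds in $H$ with $\kappa=0$. The guarantee of $\mathcal A$ therefore gives
$$\mathbb E\,\mathrm{gain}_H(\mathcal Y)\ge\alpha\,\mathbb E\,\mathrm{gain}_H(\mathcal C')-(\alpha-1)\,\mathbb E\,m_H.$$
By linearity of expectation and $0\le q_K/p-|K|\le1/p$,
$$\mathbb E\,m_H\le\mathbb E\,m_{H^\circ}\le(1+\Lambda/k)p^2m,\qquad p^{-2}\,\mathbb E\,\mathrm{gain}_{H^\circ}(\mathcal C')\ge\mathrm{gain}(\mathcal C^*)-|F|/p.$$
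Each deleted edge lowers the gain by at most two, so it remains to count deletions.

Condition on the draws that create one non-gadget edge. At an endpoint in $S$, the number of other edges is a sum of independent indicators with mean at most $2k$. By Chebyshev's inequality, this endpoint is overloaded with probability at most $2/k$.

At a representative drawn from $K\setminus Z$, the other neighbors in $S$ form such a sum with mean at most $q_K/40$. Overloading requires at least $q_K/20$ of them, which has probability at most $40/q_K\le40\Lambda/k$.

Representatives drawn from $Z$ have at most $2p^2\mathrm{vol}(Z\cap U)$ non-gadget edges in expectation. Hence the expected number of deletions is $p^2\cdot O(m\Lambda/k+\mathrm{vol}(Z\cap U))$. ∎

### 4.3 Extending the Clustering of the Sample

A *label* is an atom or the name of a free vertex. A cluster of $\mathcal Y$ that contains a gadget is labeled by that atom. Any other cluster is labeled by its smallest vertex, its *root*.

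We work with arrays $y(v,c)$ indexed by free vertices $v$ and labels $c$. The *mass* of $c$ in $y$ is $\sum_vy(v,c)$. For an atom $K$, let $L(v,K)=p^{-1}\sum_r\sigma(v,r)$, summed over its representatives. Let $L(v,c)=0$ for other labels. Define
$$(\sigma y)(v,c)=\sum_{u\in F}\sigma(v,u)\,y(u,c),\qquad\Psi(y)=\langle L,y\rangle+\tfrac12\langle y,\sigma y\rangle.$$

Let $\mu(v,c)=1/p$ if $v\in S$ has label $c$ in $\mathcal Y$, and $0$ otherwise. Every label has mass at most $7D$ in $\mu$. Restoring deleted edges cannot lower the gain, so
$$\Psi(\mu)\ge p^{-2}\big(\mathrm{gain}_H(\mathcal Y)-|S|/2\big).\tag{3}$$

Put $w=D/\sqrt k$. To *thin* an array $y$, replace each entry independently by $w$ with probability $y(v,c)/w$, and by $0$ otherwise. We write $\hat y$ for the result.

> **Algorithm 3.** Thin $\mu$ to get $\hat\mu$. For $i=1,\dots,k$:
> 1. Let $\hat\mu_{i-1}=(1-\frac{i-1}k)\hat\mu+\frac1k\sum_{j<i}\hat y_j$ and $\hat g_i=L+\sigma\hat\mu_{i-1}$.
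> 2. For each $v\in F$, let $f_i(v)=\max\{0,\max_c\hat g_i(v,c)\}$. If $f_i(v)>0$, give $v$ a maximizing label, breaking ties in a fixed order. Otherwise leave $v$ unlabeled.
> 3. Let $y_i$ be the $0/1$ array of this labeling, and thin it to get $\hat y_i$.
>
> Each free vertex independently adopts its outcome from a uniformly random round. In the output $\mathcal X$, vertices with the same label form a cluster, every atom carries its own label, and unlabeled vertices are singletons.

In round $i$, each label $c$ corresponds to a weighted set of vertices. This set consists of its entries in $\hat\mu_{i-1}$ and, if $c$ is an atom, its representatives with weight $1/p$ each. We have $\hat g_i(v,c)>0$ exactly when $v$ is adjacent to more than half of this weight. Since degrees are at most $D$, every label has mass at most $2D$ in $y_i$.

For the same reason, a round can be carried out by scanning the lists of these weighted vertices, label by label. There are at most $k|F|/w+2p|U|$ of them in expectation, and each list has length at most $D$. So Algorithm 3 takes $O(|U|)$ expected time.

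For the analysis, let
$$\mu_i=\mu+\frac1k\sum_{j\le i}(y_j-\mu),\qquad g_i=L+\sigma\mu_{i-1}.$$
Each $\mu_i$ is a convex combination of $\mu,y_1,\dots,y_i$, so its labels have mass at most $7D$. As $L\le2D$, we get $g_i\le9D$ entrywise. The next two claims hold for every fixed choice of representatives. The first bounds the error caused by thinning.

**Claim 4.3.** *For each $i$, $\ \mathbb E\langle|g_i-\hat g_i|,\,y_i+\mu\rangle=O(k^{-1/4}D|F|)$.*

*Proof.* The array $g_i-\hat g_i$ is a fixed convex combination of arrays $\sigma\zeta$, where $\zeta=y-\hat y$ and $y\in\{\mu,y_1,\dots,y_{i-1}\}$. It suffices to treat one of them.

Let $\omega(v)=1+\mathbf 1[v\in S]/p$. The entries of $y_i+\mu$ at $v$ sum to at most $\omega(v)$, and its labels have mass at most $9D$. Also,
$$(\sigma\zeta)(v,c)=2\sum_{u\in N(v)\cap F}\zeta(u,c)-\sum_{u\in F}\zeta(u,c).$$
By Cauchy–Schwarz, $\langle|\sigma\zeta|,y_i+\mu\rangle^2\le A\cdot\sum_v\omega(v)$, where
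$$A=8\sum_{v,c}\omega(v)\Big(\sum_{u\in N(v)\cap F}\zeta(u,c)\Big)^2+18D\sum_c\Big(\sum_{u\in F}\zeta(u,c)\Big)^2.$$

Given everything before the thinning of $y$, the entries of $\zeta$ are independent, with mean zero and variance at most $w\,y(u,c)$. Moreover $\sum_cy(u,c)\le\omega(u)$. Since $\mathbb E\,\omega(u)=2$, and $\mathbb E[\omega(u)\omega(v)]=4$ for $u\ne v$, we obtain $\mathbb EA=O(wD|F|)$. A second application of Cauchy–Schwarz bounds the expectation in the claim by $O(|F|\sqrt{wD})$, as required. ∎

The second claim says that the sample is not overfitted. Define
$$f(v)=\frac1k\sum_{i=1}^k\min\{f_i(v),9D\}.$$

**Claim 4.4.** $\mathbb E\big[p^{-1}\sum_{v\in S}f(v)-\sum_{v\in F}f(v)\big]\le O(k^{-1/4}\log k)\cdot D|F|$.

*Proof.* We first give $\hat\mu$ a short description. In a cluster of $\mathcal Y$ with a gadget, the nodes of $S$ are a minority and none is weak. So each has a neighbor in the gadget, and we call the atom its *parent*. Every other cluster has diameter at most two in $H$. There we take parents from a breadth-first tree at the root.

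Let $T$ be the set of vertices in the support of $\hat\mu$. Let $J\subseteq S$ consist of $T$ and its ancestors in $S$. Then
$$\mathbb E|J|\le3\,\mathbb E|T|=3p|F|/\sqrt k.$$

For $v\in J$, list in a fixed order its $G$-neighbors in $J$ and the atoms with a representative adjacent to $v$. This list is determined by $J$. A vertex with a parent was not overloaded, so its list has at most $3k$ entries and contains the parent. Hence $\hat\mu$ is determined by a *code*: the set $J$, together with, for each $v\in J$, a parent index in $\{0,\dots,3k\}$ and a bit recording whether $v\in T$. Index $0$ marks a root. A fixed set $J$ has $B^{|J|}$ possible codes, where $B=6k+2$.

Given $\hat\mu$, the rest of Algorithm 3 does not depend on $S$. For each code $\tau$, with set $J_\tau$, let $h_\tau(v)\in[0,1]$ be the expectation of $f(v)/(9D)$ when the algorithm starts from the decoded array. Put $h_\tau=0$ for malformed codes. Define
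$$X_\tau=\sum_{v\in S\setminus J_\tau}h_\tau(v)-p\sum_{v\in F}h_\tau(v).$$

Let $\beta=k^{-1/4}$. Since $e^x-1\le x+x^2$ on $[0,1]$, we have $\mathbb Ee^{\beta X_\tau}\le e^{\beta^2p|F|}$. Also, $X_\tau$ is independent of the event $J_\tau\subseteq S$. Therefore
$$Y=\sum_\tau\mathbf 1[J_\tau\subseteq S]\,(\beta^2/B)^{|J_\tau|}e^{\beta X_\tau}$$
satisfies $\mathbb EY\le(1+\beta^2p)^{|F|}e^{\beta^2p|F|}\le e^{2\beta^2p|F|}$.

The code $\tau$ that actually occurs satisfies $\beta X_\tau\le\ln Y+|J|\ln(B/\beta^2)$. By Jensen's inequality,
$$\mathbb E[X_\tau+|J|]\le2\beta p|F|+\big(1+\beta^{-1}\ln(B/\beta^2)\big)\mathbb E|J|=O(k^{-1/4}\log k)\cdot p|F|.$$
The expectation in the claim is at most $9D/p$ times this quantity. ∎

*Proof of Lemma 4.1.* Since $\Psi$ is quadratic,
$$\Psi(\mu_i)-\Psi(\mu_{i-1})=\frac1k\langle g_i,y_i-\mu\rangle+\frac1{2k^2}\langle y_i-\mu,\sigma(y_i-\mu)\rangle.$$
The last inner product is bounded in absolute value by the sum of the squared label masses of $y_i+\mu$. This sum is at most $9D(|F|+|S|/p)$.

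For the linear term, note that $\langle\hat g_i,y_i\rangle=\sum_vf_i(v)$ and
$$g_i(v,c)\le\min\{f_i(v),9D\}+|g_i(v,c)-\hat g_i(v,c)|.$$
It follows that
$$\langle g_i,y_i-\mu\rangle\ge\sum_{v\in F}\min\{f_i(v),9D\}-\frac1p\sum_{v\in S}\min\{f_i(v),9D\}-\langle|g_i-\hat g_i|,y_i+\mu\rangle.$$
Summing over $i$ and applying Claims 4.3 and 4.4 gives
$$\mathbb E\Psi(\mu_k)\ge\mathbb E\Psi(\mu)-O(\eta D|F|).\tag{4}$$

The final labels are drawn independently with marginals $\mu_k$, and the diagonal terms of $\Psi$ are nonpositive. Hence
$$\mathbb E\,\mathrm{gain}(\mathcal X)\ge\mathbb E\Psi(\mu_k)-\sum_{v\in F}\mathbb E\max_K|L(v,K)-\sigma(v,K)|.\tag{5}$$
As an estimate of $\sigma(v,K)$, the value $L(v,K)$ has bias at most $1/p$ and variance at most $8|N(v)\cap K|/p$. These variances sum over $K$ to at most $8D^2/k$. So each term of the sum in (5) is $O(D/\sqrt k)$.

Combine (3)–(5) with Claim 4.2 and $\mathbb E|S|/p^2=D|F|/k$. We get
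$$m-\mathbb E\,\mathrm{gain}(\mathcal X)\le\alpha\big(m-\mathrm{gain}(\mathcal C^*)\big)+O\big(\mathrm{vol}(Z\cap U)+\eta D|F|\big).$$
The lemma follows from (2), since $\kappa\le\alpha\kappa$. ∎

## 5 Correlation Clustering on Graphs of Constant Degree

**Theorem 6.** *For constants $\Delta$ and $\varepsilon$, an $n$-vertex graph of maximum degree at most $\Delta$ can be clustered with expected ratio $4/3+\varepsilon$ in $O(n)$ expected time.*

### 5.1 The Cluster LP and Its Budgets

A *fractional cover* of a vertex set $W$ gives weights $z_X\ge0$ to the nonempty sets $X\subseteq W$, with $\sum_{X\ni u}z_X=1$ for every $u\in W$. Its distances and value are
$$x_{uv}=1-\sum_{X\ni u,v}z_X,\qquad\mathrm{lp}(z)=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}(1-x_{uv}).$$
To *restrict* a cover to a subset, intersect its sets with that subset. This preserves distances.

Given functions $b^+$ and $b^-$, the *budget* $b_{uv}$ is $b^+(x_{uv})$ for an edge and $b^-(x_{uv})$ for a non-edge. Let $\Phi$ be the total budget of the pairs in $W$. For $C\subseteq W$, define the *surplus*
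$$\mathrm{sur}(C)=\sum_{\substack{\{u,v\}\subseteq W\\ \{u,v\}\cap C\ne\emptyset}}b_{uv}\;-\;\#\{\text{non-edges in }C\}\;-\;\#\{\text{edges from }C\text{ to }W\setminus C\}.$$
Call a cover *stable* if, for each $u\in W$, no cover with the same restriction to $W\setminus\{u\}$ has smaller $\Phi$.

**Proposition 5.1** ([AK26]). *There are functions $b^\pm:[0,1]\to[0,2]$, rational at rational points, with the following properties.*

*(a) $b^+(0)=b^-(1)=0$. Both functions have $6$-Lipschitz derivatives on $[0,1]$, with $\frac34<(b^+)'<3$ and $-3<(b^-)'<0$.*

*(b) Let $\lambda=\frac23\ln\frac{16}7$ and $q(x)=e^{-\lambda(1+x)}$. For all $x\in[0,1]$,*
$$(1-q(x))\frac{2x}{1+x}+q(x)b^+(x)\le\frac43x,\qquad(1-q(x))\frac{1-x}{1+x}+q(x)b^-(x)\le\frac43(1-x).$$

*(c) For every stable cover of a nonempty graph, some nonempty set $C$ has $\mathrm{sur}(C)\ge0$.*

The functions are given in equation (3.2) of [AK26]. Part (a) follows from that equation and their Lemma 3.2, and part (b) from their Claims 4.3 and 4.4.

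Part (c) is a special case of their guarantee for one pivot iteration [AK26, Sections 2.1 and 4]. An iteration first makes single-vertex moves whose accumulated gain $R\ge0$ is at most the decrease in $\Phi$. It then draws a nonempty cluster with expected surplus at least $-R$. A stable cover admits no improving moves, so $R=0$.

We work with *$Q$-covers*: multisets of sets, each of weight $1/Q$, in which every vertex lies in exactly $Q$ sets. Let $s=2\Delta+1$.

**Lemma 5.2** (★). *For a constant integer $M\ge s^2$ and $Q=M^2$, we can find in $O(n)$ time a $Q$-cover $z$ with sets of size at most $s$ and $\mathrm{lp}(z)\le\mathrm{opt}+4s^4n/M$.*

### 5.2 Rounding by Local Search

To *reassign* $u$ in a $Q$-cover, remove $u$ from all sets, add $Q$ empty sets, and insert $u$ into $Q$ of the sets. Then discard empty sets.

Let $c_0=\min|(b^-)'|>0$. Consider a reassignment that minimizes $\Phi$, and a nonempty set $X$ into which it inserts $u$. Using an empty set instead cannot help, so
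$$c_0|X\setminus N(u)|\le3|X\cap N(u)|.$$
Thus $X$ contains a neighbor of $u$, and a best reassignment can be found in constant time. Best reassignments also keep all set sizes at most $s'=\lceil(1+3/c_0)\Delta\rceil+1\ge s$. Note that $s'$ does not depend on $Q$.

**Lemma 5.3.** *Consider a $Q$-cover of $W\ne\emptyset$ with sets of size at most $s'$, where $Q\ge16s'$. If no reassignment lowers $\Phi$, then some nonempty $C\subseteq W$ has $\mathrm{sur}(C)\ge0$.*

*Proof.* Replace each vertex by two adjacent twins that inherit its adjacencies and its sets. We show that this doubled cover is stable.

Fix a twin $u'$ of $u$, and add $Q$ empty sets to the multiset. A cover that changes only $u'$ is described by the fraction $\xi_X\in[0,1]$ of each set $X$ that contains $u'$. These fractions sum to $Q$. Let $\xi^0$ be the current $0/1$ vector. The new distance from $u'$ to its twin is $t=\|\xi-\xi^0\|_1/(2Q)$.

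In the original graph, let $\varphi(\xi)$ be the total budget of the pairs at $u$ when $x_{uv}=1-Q^{-1}\sum_{X\ni v}\xi_X$. In the doubled graph, $\Phi$ changes by exactly
$$b^+(t)+2\big(\varphi(\xi)-\varphi(\xi^0)\big).\tag{6}$$

Round $\xi$ to $\tilde\xi$ by Proposition 2.2. This is a reassignment, so $\varphi(\tilde\xi)\ge\varphi(\xi^0)$. The rounded distances are unbiased, and the sum of their variances is at most
$$Q^{-2}\sum_X|X|\,\xi_X(1-\xi_X)\le s'Q^{-2}\|\xi-\xi^0\|_1=2s't/Q.$$
As the derivatives are $6$-Lipschitz,
$$\varphi(\xi^0)\le\mathbb E\varphi(\tilde\xi)\le\varphi(\xi)+6s't/Q.$$
So (6) is at least $(3/4-12s'/Q)t\ge0$, which proves stability.

Proposition 5.1(c) now gives a nonempty set $C'$ of nonnegative surplus in the doubled graph. Choose one twin of each vertex independently at random, and let $C$ contain the vertices whose chosen twin is in $C'$. Surplus is a sum over pairs, and twin pairs contribute at most zero because $b^+(0)=0$. Hence $\mathbb E\,\mathrm{sur}(C)\ge\mathrm{sur}(C')/4\ge0$. The empty set has surplus zero, and $C$ is nonempty with positive probability. So some nonempty outcome has nonnegative surplus. ∎

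Call a pair *relevant* if it is an edge or has distance below one. Each vertex lies in at most $\Delta'=\Delta+Qs'$ relevant pairs. A relevant pair contributes at most $2$ to $\mathrm{sur}(C)$. Any other pair contributes $-1$ if it lies inside $C$, and $0$ otherwise. Therefore
$$\mathrm{sur}(C)\le2\Delta'|C|-|C|(|C|-1-\Delta')/2.$$
Moreover, $\mathrm{sur}(C)$ is at most the total surplus of the components of $C$ under relevant pairs. We may thus take the set in Lemma 5.3 to be *local*, meaning connected under relevant pairs and of size at most $5\Delta'+1$.

> **Algorithm 4.**
> 1. Output and remove all components that are cliques. Apply Lemma 5.2 to the rest, with $M$ large enough that $Q\ge16s'$.
> 2. Select each set of the multiset independently with probability $1-e^{-\lambda/Q}$. Go through the selected sets in random order, outputting the unclustered part of each. Restrict the cover to the remaining set $W$.
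> 3. While $W\ne\emptyset$, perform either operation:
>    - make a best reassignment of some vertex, if it lowers $\Phi$;
>    - output a nonempty local set of nonnegative surplus and remove it from $W$.

Step 2 is the first phase of [AK26]. Its coin has a fixed bias and can be flipped in constant expected time.

*Proof of Theorem 6.* Let $n$ count the vertices left after removing the clique components. Every optimal cluster then has at most $s$ vertices and meets a disagreement, so $\mathrm{opt}\ge n/(2s)$. For large enough $M$, Lemma 5.2 gives $\mathrm{lp}(z)\le(1+\varepsilon/2)\,\mathrm{opt}$.

*Cost.* A pair at distance $x$ meets $Q(1+x)$ sets, so it survives step 2 with probability $q(x)$. If it does not survive, the first selected set meeting it is uniform among these sets. The pair is then joined with probability $(1-x)/(1+x)$.

By Proposition 5.1(b), the cost of the decided pairs plus $\Phi$ has expectation at most $\frac43\mathrm{lp}(z)$ after step 2. Neither operation in step 3 increases this sum. By Lemma 5.3, an operation is available until $W$ is empty.

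*Running time.* The potential $\Phi$ is nonnegative, starts at $O(n)$ and never increases. Budgets come from a fixed finite set of rationals, so each reassignment lowers $\Phi$ by at least a positive constant. There are thus $O(n)$ operations.

Whether an operation is available at a vertex depends on a constant-radius ball in the graph of relevant pairs, which has bounded degree. We keep a work list, initially all of $W$. After each operation we add the constantly many vertices whose ball met the change, before or after it. The total time is $O(n)$. ∎

## 6 Sublinear Algorithms: Proofs of Theorems 1 and 3

Theorems 5 and 6 already give expected ratio $4/3+\varepsilon$ in $O(n)$ expected time. To raise the success probability, we need to select a good run among several. We do this by estimating differences of costs.

**Lemma 6.1.** *Given clusterings $\mathcal C,\mathcal C'$ and $\gamma,\rho\in(0,1/2)$, we can compute in $O(n+\gamma^{-2}\log(1/\rho))$ time a number $A\le6(\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C'))$ and an estimate of $\mathrm{cost}(\mathcal C')-\mathrm{cost}(\mathcal C)$. With probability at least $1-\rho$, the error is at most $\gamma A$.*

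*Proof.* Let $X$ be the set of vertices $v$ with
$$|\mathcal C(v)\cap\mathcal C'(v)|\le\tfrac12\max\{|\mathcal C(v)|,|\mathcal C'(v)|\}.$$
It can be found in $O(n)$ time. A cluster cannot contain two disjoint strict majorities, so the two clusterings agree on all pairs that avoid $X$.

Put $A=\sum_{v\in X}|N(v)|$. Let $c(v)=|N[v]\triangle\mathcal C(v)|$, and define $c'(v)$ likewise. For $v\in X$,
$$|\mathcal C(v)|\le2|\mathcal C(v)\triangle\mathcal C'(v)|\le2(c(v)+c'(v)).$$
Hence $d(v)\le3(c(v)+c'(v))$, which gives the bound on $A$.

Write $e(\mathcal C)$ for the number of edges inside clusters. Then $\mathrm{cost}(\mathcal C)=|E|+\sum_{C\in\mathcal C}\binom{|C|}2-2e(\mathcal C)$. So we only need to estimate
$$e(\mathcal C')-e(\mathcal C)=\sum_{v\in X}\sum_{u\in N(v)}\frac{\mathbf 1[u\in\mathcal C'(v)]-\mathbf 1[u\in\mathcal C(v)]}{|\{u,v\}\cap X|}.$$
This sum has $A$ terms, each in $[-1,1]$. After $O(n)$ preprocessing, the alias method [Vos91] draws a uniform term in constant time. Hoeffding's inequality completes the proof. ∎

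*Proof of Theorems 1 and 3.* Apply Theorem 5. For Theorem 1, let $\mathcal A$ be Algorithm 4. For Theorem 3, let it be exhaustive search or the given polynomial-time algorithm. Denote its ratio by $\alpha$.

**The algorithm.** By Markov's inequality, one run costs at most $(\alpha+2\varepsilon)\,\mathrm{opt}$ with probability $\Omega(\varepsilon)$. This remains true if we abort a run, returning singletons, once it exceeds a large constant multiple of its expected time or query bound. Make $r=O(\log(1/\delta))$ independent runs, so that one achieves this cost with probability at least $1-\delta/2$.

Go through the outputs while keeping a current clustering $\mathcal C$. Compare each new output $\mathcal C'$ with $\mathcal C$ by Lemma 6.1, using $\gamma=\varepsilon/24$ and $\rho=\delta/(2r)$. Replace $\mathcal C$ exactly when the estimate is below $-\gamma A$.

**Correctness.** With probability at least $1-\delta/2$, all estimates are accurate. The current cost then never increases. If $\mathcal C'$ is rejected, then
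$$\mathrm{cost}(\mathcal C)-\mathrm{cost}(\mathcal C')\le2\gamma A\le\tfrac\varepsilon2\big(\mathrm{cost}(\mathcal C)+\mathrm{cost}(\mathcal C')\big).$$
So the final clustering is within a factor $1+O(\varepsilon)$ of the best run. Rescaling $\varepsilon$ gives the stated ratios.

**Time and queries.** Apart from the calls to $\mathcal A$, which make no queries to $G$, the total is $O(r(n+\log(r/\delta)))$. This is $O(n\log(1/\delta))$ because $\delta\ge2^{-n}$. For Algorithm 4, the calls fit within the same bound. ∎

## References

- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- [AK26] S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
- [AW22] S. Assadi, C. Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. ITCS 2022. arXiv:2109.14528.
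- [BBC04] N. Bansal, A. Blum, S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- [BGK13] F. Bonchi, D. García-Soriano, K. Kutzkov. Local correlation clustering. arXiv:1312.5105.
- [CCL+24] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster linear program for correlation clustering. STOC 2024.
- [CCL+25] N. Cao et al. Solving the correlation cluster LP in sublinear time. STOC 2025. arXiv:2503.20883.
- [CLLN23] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering. FOCS 2023.
- [CLP+24] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. STOC 2024.
- [DM47] A. Dvoretzky, T. Motzkin. A problem of arrangements. *Duke Math. J.*, 1947.
- [GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
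- [GHP26] S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104.
- [GS26] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
- [HM85] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- [LW86] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- [MS08] C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. SODA 2008.
- [Sri01] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS 2001.
- [Vos91] M. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Trans. Software Eng.*, 1991.

## A Deferred Proofs

**Proof of Lemma 3.2.** Treat the sets $K$ one at a time, in $O(|K|)$ time each.

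Suppose some cluster $C$ has $|C\triangle K|\le0.3|K|$. Move the vertices of $K\setminus C$ into $C$ one by one. Each has at least $0.6|K|$ disagreements before its move and at most $0.4|K|$ afterwards.

Otherwise every $v\in K$ has more than $0.2|K|$ disagreements, so more than $0.1|K|^2$ disagreements meet $K$. Making $K$ its own cluster leaves at most $0.1|K|^2$ of them and affects no other pair.

In both cases $K$ is now respected, and so is a strict majority of its cluster. A later set $K'$ adds vertices only to a new cluster or to one in which $K'$ has a strict majority. Hence $K$ stays respected. ∎

**Proof of Lemma 5.2.** Use one variable $z_X\ge0$ for each connected set $X$ with $|X|\le s$. Each vertex lies in constantly many such sets, and they include all optimal clusters. Let $a_X\le s^2$ be the number of edges minus the number of non-edges in $X$. For a cover, $\mathrm{lp}(z)=|E|-\sum_Xa_Xz_X$.

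Put $t_u=\sum_{X\ni u}z_X$ and consider the concave function
$$\Gamma(z)=\sum_Xa_Xz_X-M\sum_u\max\{t_u-1,0\}^2.$$
Start from zero. Change one coordinate by $\pm1/Q$, keeping it nonnegative, whenever this increases $\Gamma$. The values of $\Gamma$ are multiples of $Q^{-2}$, and
$$\Gamma(z)\le\sum_u\big(s^2t_u-M\max\{t_u-1,0\}^2\big)\le(s^2+s^4)n.$$
With a work list, the search therefore takes $O(n)$ time.

For any step $h$ we have $\Gamma(z+he_X)\ge\Gamma(z)+h\,\partial_X\Gamma(z)-Msh^2$. So at termination $\partial_X\Gamma\le s/M$ for all $X$, and $\partial_X\Gamma\ge-s/M$ whenever $z_X>0$. Applying the second inequality to a set through $u$ gives $t_u\le1+s^2/M\le2$.

Let $z^*$ represent an optimal clustering. By concavity,
$$|E|-\mathrm{opt}-\Gamma(z)\le\langle\nabla\Gamma(z),z^*-z\rangle\le\frac sM\big(\|z^*\|_1+\|z\|_1\big)\le\frac{3sn}M.$$
While some $t_u$ exceeds one, remove weight $1/Q$ from a set through $u$. This removes total weight at most $s^2n/M$, so $\sum_Xa_Xz_X$ falls by at most $s^4n/M$. Padding with singletons gives the required $Q$-cover. ∎

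## B The Lower Bound: Proof of Theorem 2

We may round $c$ up to an integer. For an integer $t\ge0$, put $d=(c+1)t+2$. Choose the largest $t$ such that
$$2d\le n\qquad\text{and}\qquad\tfrac12\big(e(c+2)\big)^{-t}>\delta.$$
The value $t=0$ qualifies. By maximality,
$$t+1=\Omega\big(\min\{\log(1/\delta)/\log(2c),\ n/c\}\big).$$
We show that more than $n(t+1)/48$ queries are needed in expectation.

**The instances.** Let $G_0$ consist of $\lfloor n/(2d)\rfloor$ *blocks* and some isolated vertices. Each block is a pair of disjoint cliques $\{a_1,\dots,a_d\}$ and $\{b_1,\dots,b_d\}$. Fix the adjacency lists arbitrarily. The optimum is zero, so the only correct output is the partition $\mathcal C_0$ into components.

A *site* is a block together with an index $i\in[d]$. There are at least $n/4$ sites. Choose a uniform site and a uniform $t$-subset $X$ of $[d]\setminus\{i\}$. Obtain $G_1$ by replacing, in that block and for every $j\notin X\cup\{i\}$,
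$$a_ia_j,\ b_ib_j\qquad\text{with}\qquad a_ib_j,\ b_ia_j.$$
The new edges take the list positions of the old ones, so degrees do not change.

In $G_1$, the clustering $\mathcal C_0$ costs $4(d-1-t)=4(ct+1)$. Exchanging $a_i$ and $b_i$ gives a clustering of cost $4t$. Hence $\mathcal C_0$ is not a $c$-approximation for $G_1$.

**Indistinguishability.** Run the algorithm on $G_0$, and suppose it makes at most $n(t+1)/48$ queries in expectation. A neighbor query *inspects* the edge it returns, and a pair query inspects its pair. For the chosen site, let $J$ be the set of indices $j\ne i$ for which a pair between $\{a_i,b_i\}$ and $\{a_j,b_j\}$ is inspected.

Each query contributes to at most two sites, so $\mathbb E|J|\le(t+1)/6$. By Markov's inequality, with probability at least $2/3-1/6=1/2$ the algorithm outputs $\mathcal C_0$ and $|J|\le t$.

Given the run and the site, $X$ is still uniform. When $|J|\le t$, it contains $J$ with probability at least
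$$\binom{d-1}{t}^{-1}\ge\big(e(c+2)\big)^{-t}.$$
In that case $G_1$ answers every query exactly as $G_0$ does, so the same random choices lead the algorithm to output $\mathcal C_0$ on $G_1$.

The failure probability on the random input $G_1$ is therefore at least $\frac12(e(c+2))^{-t}>\delta$. The same then holds for some fixed $G_1$, a contradiction. ∎
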